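# How Slowly Can One Team Converge? Sharp Last-Iterate Bounds for Teamwork Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the teamwork reinforcement learning model of Yu *et al.* (2022), agents control disjoint blocks of states and a team lead coordinates them through Lagrange multipliers. The mechanism returns the policy of its last iterate, with a stated $O(1/t)$ guarantee. We study how far this guarantee extends.

If private interests may be concave and nonsmooth, it fails on one fixed finite instance. With $m\ge106$ multipliers, the utility gap can be at least $t^{-1/2-(\ln m+O(1))/(2m)}$ in half of the rounds of *every* late window $(t,2t]$. The term $\ln m/(2m)$ is asymptotically exact. On every instance, however large its blocks, there are infinitely many $t$ after which the gap stays below $t^{-1/2-(1-o(1))\ln m/(2m)}$.

For linear private rewards we prove the $O(1/t)$ rate. Its constant becomes independent of a condition number $\kappa$ of the dynamics after $\Theta(\kappa^2\log\kappa)$ rounds in the worst case. All results concern this mechanism, under its original assumption that the team utility has a smooth conjugate.

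## 1 Introduction

Teamwork reinforcement learning (teamwork RL) divides a Markov decision process (MDP) among agents who keep the interiors of their blocks private. Yu *et al.* (2022) coordinate the agents with an augmented Lagrangian method. Their Theorem 1 gives an $O(1/t)$ rate for *averaged* iterates. Their Theorem 2 states the same rate for the output policy, which their Algorithm 1 computes from the *last* iterate. The first statement does not by itself imply the second.

There is also a natural reason to want more. To optimize a concave function of an agent's interior occupancy, their formulation has her report the arguments of that function to the lead. She could instead keep the function in her local problem, which is already a concave MDP. Does the rate survive?

The general last-iterate rate for such methods is $o(t^{-1/2})$. The examples we know that approach it are either infinite-dimensional (Davis and Yin, 2016) or change with the number of rounds (Gu and Yang, 2020; Golowich *et al.*, 2020; Lu and Yang, 2022). They leave open whether a fixed finite team can be slow forever. We obtain three results.

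- **A fixed finite team can be slow at every scale.** With nonsmooth concave private interests, every exponent greater than $1/2$ is a lower bound for some finite two-agent instance (Theorem 1).
- **The number of multipliers limits how slow it can be.** Sustaining the exponent $1/2+\eta$ takes $(1+o(1))\ln(1/\eta)/(2\eta)$ multipliers as $\eta\to0$. Private states cannot substitute for them (Theorem 2 and Corollary 1).
- **Linear private rewards give $O(1/t)$ after a sharp burn-in.** Before the burn-in ends, the gap can be of order $t^{-1/2}$ on five states (Theorem 3).

## 2 A Teamwork RL Model with Private Interests

### 2.1 Problem Formulation

Take a finite MDP with kernel $P$, discount $\gamma\in(0,1)$ and initial distribution $\Xi$. Its states are partitioned into blocks $\mathcal S_1,\dots,\mathcal S_N$. Action sets may depend on the state, and workflow controls count as actions at outgoing states. Write $\mu_i^\pi$ for the unnormalized discounted state-action occupancy of a policy $\pi$ on block $i$.

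**Team objective** The team maximizes
$$J(\pi)=\rho(C_1\mu_1^\pi,\dots,C_N\mu_N^\pi)+\sum_iU_i(\mu_i^\pi).$$
The team utility $\rho$ and the private interests $U_i$ are finite concave functions, hence Lipschitz on bounded sets. As in Yu *et al.*, the conjugate $\rho^*(z)=\inf_g\{\langle z,g\rangle-\rho(g)\}$ has an $L^*$-Lipschitz gradient.

**Local and boundary constraints** The vector $x=(\mu,\nu_{\rm in},\nu_{\rm out})$ contains occupancies, inflows at incoming states, and the lead's copies of occupancies at outgoing states. The polyhedron $\mathcal X$ is defined by $\mu\ge0$ and
$$\sum_a\mu(s,a)=\Xi(s)+\gamma\nu_{\rm in}(s)+\gamma\sum_{s'\in\mathcal S_i,a}\mu(s',a)P(s|s',a),\qquad s\in\mathcal S_i,$$
with $\nu_{\rm in}(s)=0$ unless $s$ is incoming. The system $Ax=0$ consists of

- $\nu_{\rm out}(s,a)=\mu(s,a)$ at outgoing states;
- $\nu_{\rm in}(s)=\sum_{s'\notin\mathcal S_i,a}\nu_{\rm out}(s',a)P(s|s',a)$ at incoming states $s\in\mathcal S_i$.

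Put $Bx=(C_i\mu_i)_i$ and $U(x)=\sum_iU_i(\mu_i)$.

### 2.2 The Primal-Dual Mechanism

Positive step sizes are *admissible* if $\eta_2\le1/L^*$ and $Q=\alpha I-\eta_1A^\top A\succeq0$. We assume this throughout. Round $k$ computes
$$\begin{aligned}
x_k=\operatorname*{argmin}_{x\in\mathcal X}\ &-U(x)-\langle\lambda_{k-1},Ax\rangle-\langle z_{k-1},Bx\rangle+\tfrac{\eta_1}2\|Ax\|^2\\
&+\tfrac{\eta_2}2\|Bx-\nabla\rho^*(z_{k-1})\|^2+\tfrac12\|x-x_{k-1}\|_Q^2,
\end{aligned}$$
$$\lambda_k=\lambda_{k-1}-\eta_1Ax_k,\qquad z_k=z_{k-1}+\eta_2(\nabla\rho^*(z_{k-1})-Bx_k).$$
For $U=0$ this is the scheme behind Algorithm 1 of Yu *et al.* Adding $U$ preserves both the separation across agents and the form of the messages.

The output is $\pi_k(a|s)\propto\mu_k(s,a)$, chosen arbitrarily at states of zero mass. Let $\mathrm{gap}_k=\max J-J(\pi_k)$, and let $m$ be the dimension of $(\lambda,z)$.

**Min-max form** Set
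$$y=(\lambda/\sqrt{\eta_1},\,z/\sqrt{\eta_2}),\qquad Kx=(\sqrt{\eta_1}Ax,\sqrt{\eta_2}Bx),\qquad\varphi(y)=-\rho^*(z).$$
Let $f=-U$ on $\mathcal X$ and $f=+\infty$ elsewhere. Then $\varphi$ is convex with a 1-Lipschitz gradient, and a round is equivalent to
$$y_k=y_{k-1}-\nabla\varphi(y_{k-1})-Kx_k,\qquad Q(x_{k-1}-x_k)+K^\top y_k\in\partial f(x_k).\tag{1}$$

The objective is finite and the feasible set is a polytope. So an optimum has multipliers, which give a fixed point $w^*=(x^*,y^*)$ of (1). For $w=(x,y)$, write
$$\|w\|^2=\|x\|_Q^2+\|y\|^2,\qquad R=\|w_0-w^*\|,\qquad r_k=\|w_k-w_{k-1}\|.$$

**Lemma 1.** *The sequence $r_k$ is nonincreasing, $\sum_kr_k^2\le2R^2$, and $\mathrm{gap}_k\le\Gamma r_k$. The constant $\Gamma$ is bounded in terms of $R,\|y^*\|,\gamma,m,\|B\|$, the step sizes, and the Lipschitz constants of $\rho$ and $U$ on balls determined by these quantities.*

## 3 The Last Iterate under Concave Private Interests

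### 3.1 A Fixed Team That Is Slow at Every Scale

Let $\mathcal M_n$ be the following MDP, with uniform $\Xi$ and any discount. Agent 1 owns states $s_1,s_1',\dots,s_n,s_n'$ and an outgoing state $o$. Each $s_i$ and $s_i'$ has two actions, $+$ and $-$, both leading to $o$. The single action at $o$ leads to an absorbing state owned by agent 2. Every policy has full state support.

Only agent 1 contributes to the team utility, which is
$$\rho(g)=-\|g\|_1-\tfrac12\|g\|_2^2,\qquad g\in\mathbb R^n.$$
Thus $L^*=1$ and $m=n+2$.

**Theorem 1 (Sustained lower bound).** *Fix admissible step sizes and an initialization for $\mathcal M_n$, and let $U_2=0$. In each case below there are a matrix $C_1$ and a concave $U_1$, with arbitrarily small Lipschitz constant, that have the stated property.*

*(a) Let $n\ge104$. For some $c>0$ and all large $t$, at least half of the rounds $k\in(t,2t]$ satisfy*
$$\mathrm{gap}_k\ge c\,t^{-\frac12n^{1/n}(1+16/n)}.$$

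*(b) Let $n=1$, and let a sequence $\epsilon_k\to0$ be given. Then $\mathrm{gap}_k\ge\epsilon_k/\sqrt k$ infinitely often.*

A slightly tilted kink in $U_1$ makes one hidden coordinate and one multiplier rotate at a small frequency $\omega$ for about $\omega^{-2}$ rounds. We show that the same multiplier can be reused for a much slower rotation, at a cost in amplitude that is only polynomial in $\omega$. The $n$ multipliers then take turns covering all time scales.

### 3.2 A Matching Bound in the Number of Multipliers

**Theorem 2 (No slower rate can be sustained).** *Let $\varepsilon>0$ satisfy $\varepsilon(1+\varepsilon)^m<1-\varepsilon$. Every run with $m$ multipliers satisfies*
$$\liminf_{t\to\infty}t^{(1+\varepsilon)/2}r_t=0,\qquad\text{and hence}\qquad\liminf_{t\to\infty}t^{(1+\varepsilon)/2}\sup_{k\ge t}\mathrm{gap}_k=0.$$
*The first conclusion holds for any sequence obeying (1) with $y_k\in\mathbb R^m$, $Q\succeq0$, $f$ proper convex and $\varphi$ convex with a 1-Lipschitz gradient, provided a fixed point exists.*

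The proof shows that a slow run must move its multipliers in nearly orthogonal directions at $m+1$ different time scales. By Theorem 1(b), the lower limit cannot be replaced by a limit.

**Corollary 1.** *Let $\beta_m$ be the infimum of the $\beta$ for which some run with $m$ multipliers has $\sup_{k\ge t}\mathrm{gap}_k\ge t^{-\beta}$ for all large $t$. For large $m$,*
$$\frac12+\frac{\ln m-\ln\ln m-1}{2m}\ \le\ \beta_m\ \le\ \frac12+\frac{\ln m+O(1)}{2m}.$$

*Proof.* The right inequality is Theorem 1(a) with $n=m-2$. For the left one, take $\varepsilon=(\ln m-\ln\ln m-1)/m$. Then $\varepsilon(1+\varepsilon)^m\le\varepsilon e^{\varepsilon m}\le1/e<1-\varepsilon$, so Theorem 2 applies. ∎

## 4 The Last Iterate under Linear Private Rewards

For a face $F$ of $\mathcal X$, let $V_F=\operatorname{span}(F-F)$. Let $\kappa$ be the least number at least $2$ such that, for every face $F$, each $p\in KV_F$ equals $Kd$ for some $d\in V_F$ with $\|d\|_Q\le\kappa\|p\|$.

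This number is finite. For given step sizes it depends on neither the rewards nor $\rho$. It is large when some change inside a block has a faint but nonzero effect on the messages.

**Theorem 3 (Sharp burn-in).**

*(a) If all $U_i$ are linear, then for an absolute constant $C$ and all $t\ge1$,*
$$\mathrm{gap}_t\le\Gamma r_t\le C\Gamma R\min\left\{\frac1{\sqrt t},\ \frac{1+\kappa e^{-t/(C\kappa^2)}}t\right\}.$$

*(b) There is a family of five-state, two-agent instances with $U=0$, $L^*=1$ and zero initialization that has the following properties, for fixed $\gamma$ and fixed admissible step sizes. The number $\kappa$ takes every large value, while $R$ and $\Gamma$ stay bounded. For constants $c,C'>0$ and every $t\ge C'\kappa$, at least half of the rounds $k\in(t,2t]$ have*
$$\mathrm{gap}_k\ge c\,\kappa^{-1}e^{-t/\kappa^2}.$$

Part (a) proves the last-iterate rate stated by Yu *et al.*, without their full-support assumption. It gives $O(\Gamma R/t)$ once $t\ge C\kappa^2\ln\kappa$. In part (b), the gap is of order $t^{-1/2}$ near $t=\kappa^2$, and $t$ times the gap still exceeds $\sqrt\kappa$ near $t=\frac12\kappa^2\ln\kappa$. So the order of the burn-in is exact.

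## 5 Conclusion and Discussion

The $O(1/t)$ guarantee for the output policy holds for linear private rewards, but its constant cannot be made uniform over the dynamics. An arbitrarily small concave private interest can destroy it altogether. The slowest rate that can then be sustained is governed by the number of multipliers the lead holds.

Our lower bounds use nondifferentiable utilities, chosen after the step sizes and initialization. They make no claim about averaged outputs or other mechanisms. The $\ln\ln m/m$ gap in Corollary 1 remains open.

# Appendix

**Roadmap:** Appendix A compares the results with earlier work. Appendix B proves Lemma 1 and the estimates used afterwards. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Related Work

**Last-Iterate Rates** The $t^{-1/2}$ bound on step lengths goes back to Brézis and Lions (1978), and the estimates in Appendix B are of this standard type. Slow planar rotations give tight examples for a prescribed horizon (Gu and Yang, 2020; Golowich *et al.*, 2020; Lu and Yang, 2022). Theorem 3(b) embeds that known example in an MDP. Chen *et al.* (2026) use horizon-dependent instances to bound ergodic KKT residuals from below.

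**Fixed Instances** The closest result is that of Davis and Yin (2016). They sum infinitely many rotations to obtain, for each exponent above $1/2$, one slow Douglas–Rachford orbit in Hilbert space. Theorem 1 reaches each such exponent with finitely many coordinates, and Theorem 2 shows that it uses asymptotically the fewest multipliers possible. Accumulating ever smaller perturbations is the classical gliding-hump method. Yang *et al.* (2026) study the passage from horizon-dependent examples to one fixed objective for an accelerated gradient method.

**Polyhedral Conditioning** Linear rates are known under metric subregularity (see Lu and Yang, 2022), which Theorem 3(a) does not assume. Cole *et al.* (2024) analyze a different method for linear programs through a condition number of the constraint matrix. Lemma 4 below is a form of the sensitivity theorem of Mangasarian and Shiau (1987).

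## B Basic Estimates

Write
$$a_k=x_{k-1}-x_k,\quad e_k=y_{k-1}-y_k,\quad p_k=Kx_k,\quad q_k=\nabla\varphi(y_k),\quad\xi_k=Qa_k+K^\top y_k.$$
Then $e_k=q_{k-1}+p_k$ and $\xi_k\in\partial f(x_k)$.

Let $\Delta$ denote the difference between two runs. Expanding squares gives
$$\|\Delta w_{k-1}\|^2-\|\Delta w_k\|^2=\|\Delta a_k\|_Q^2+\|\Delta p_k\|^2+2\langle\Delta\xi_k,\Delta x_k\rangle+2\langle\Delta q_{k-1},\Delta y_{k-1}\rangle-\|\Delta q_{k-1}\|^2.$$
Convexity and smoothness give $\langle\Delta\xi,\Delta x\rangle\ge0$ and $\langle\Delta q,\Delta y\rangle\ge\|\Delta q\|^2$. So a round is nonexpansive, and the right side is at least $\frac12(\|\Delta a_k\|_Q^2+\|\Delta e_k\|^2)$. Comparing a run with its shift gives, for $k\ge2$,
$$\max\{\|p_k-p_{k-1}\|^2,\ \tfrac12\|e_k-e_{k-1}\|^2\}\le r_{k-1}^2-r_k^2.\tag{2}$$

**Centering** Translate $w^*$ to zero, replacing $f$ and $\varphi$ by
$$f(x^*+x)-f(x^*)-\langle y^*,Kx\rangle\quad\text{and}\quad\varphi(y^*+y)-\varphi(y^*)+\langle Kx^*,y\rangle.$$
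This preserves (1), and both functions are now nonnegative and vanish at zero. Comparison with the constant run gives $\|w_k\|\le R$ and
$$D_k:=\|a_k\|_Q^2+\|p_k\|^2+2\langle\xi_k,x_k\rangle+\langle q_{k-1},y_{k-1}\rangle,\qquad\sum_kD_k\le R^2,\qquad r_k^2\le2D_k.\tag{3}$$
By convexity,
$$0\le f(x_k)\le\langle\xi_k,x_k\rangle,\qquad0\le\varphi(y_k)\le\langle q_k,y_k\rangle.\tag{4}$$

Let $\Phi(x,y)=f(x)-\langle y,Kx\rangle-\varphi(y)$ and $\Phi_k=\Phi(x_k,y_k)$. At $w_k$, this function has subgradient $Qa_k$ in $x$ and gradient $-(p_k+q_k)$ in $y$. Since $I-\nabla\varphi$ is nonexpansive and $\Phi(0,y)\le0\le\Phi(x,0)$,
$$\|p_k+q_k\|\le\|e_k\|,\qquad|\Phi_k|\le Rr_k.\tag{5}$$

**Proof of Lemma 1.** By (2) and (3), only the gap bound remains. Return to the original coordinates and put $\hat g=\nabla\rho^*(z_k)$. Then
$$p_k+q_k=(\sqrt{\eta_1}Ax_k,\sqrt{\eta_2}(Bx_k-\hat g)),\qquad\Phi(w_k)=-U(x_k)-\rho(\hat g)-\langle y_k,p_k+q_k\rangle.$$
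Centering subtracts $\Phi(w^*)=-\max J$ from $\Phi$. So (5) yields
$$|\max J-U(x_k)-\rho(\hat g)|\le(2R+\|y^*\|)r_k,\qquad\|Bx_k-\hat g\|\le r_k/\sqrt{\eta_2}.$$

The vector $\mu_k$ violates the global flux equations by at most $\|Ax_k\|_1$ in $\ell_1$ norm. Inverting $I-\gamma P_{\pi_k}^\top$ gives
$$\|\mu_k-\mu^{\pi_k}\|_1\le\frac{\|Ax_k\|_1}{1-\gamma}\le\frac{\sqrt m\,r_k}{(1-\gamma)\sqrt{\eta_1}}.\tag{6}$$
Lipschitz continuity of $\rho$ and $U$ on bounded sets finishes the proof. ∎

## C Proof of Theorem 1

### C.1 Reduction to Three-Dimensional Gadgets

Put
$$u_i=\sqrt{\alpha/2}\,(\mu(s_i,+)-\mu(s_i,-)),\qquad v_i=\sqrt{\alpha/2}\,(\mu(s_i',+)-\mu(s_i',-)).$$
These states receive no inflow. Hence $(u_i,v_i)$ ranges over $\Omega=[-\bar u,\bar u]^2$, where $\bar u=\sqrt{\alpha/2}/(2n+2)$. For the same reason, $\mu_k$ and $\mu^{\pi_k}$ agree on them.

Choose $C_1$ so that $g_i=v_i/\sqrt{\eta_2}$, and let $U_1=-\sum_ih_i(u_i,v_i)$ with each $h_i$ convex. The matrix $A$ does not involve these states. So (1) splits into a boundary part and $n$ independent *gadgets*. A gadget with function $h$ obeys
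$$\begin{gathered}y_k=y_{k-1}-\varphi_0'(y_{k-1})-v_k,\\(u_{k-1}-u_k,\ v_{k-1}-v_k+y_k)\in\partial h(u_k,v_k)+N_\Omega(u_k,v_k).\end{gathered}\tag{7}$$
Here $N_\Omega$ is the normal cone, and $\varphi_0(y)=\frac12(\sqrt{\eta_2}|y|-1)_+^2$ vanishes on $[-1,1]$. This is again of the form (1), with $Q=I$.

The gadget's cost is $c_h(u,v)=h(u,v)+|v|/\sqrt{\eta_2}+v^2/(2\eta_2)$. With $G_k(h)=c_h(u_k,v_k)-\min_\Omega c_h\ge0$, the team's gap is the sum of the gadgets' $G_k$. In this appendix, $C$ denotes constants depending only on $\bar u$, $\eta_2$ and the initialization.

**Lemma 2.** *Suppose $h,h'$ are convex and 1-Lipschitz, and $|h-h'|\le\epsilon\le1$ on $\Omega$. In round $k\ge1$, their runs differ by at most $2k\sqrt\epsilon$, and $|G_k(h)-G_k(h')|\le Ck\sqrt\epsilon$.*

*Proof.* From a common input, the two primal subproblems are 1-strongly convex and differ by at most $\epsilon$. Their minimizers are therefore within $\sqrt{2\epsilon}$, and so are the updated multipliers. Nonexpansiveness lets us add these errors over $k$ rounds. The costs are uniformly Lipschitz on $\Omega$, which gives the second claim. ∎

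### C.2 Inserting One Slow Rotation

**Lemma 3.** *There is $\tau_*>0$ with the following property. Let $h:\mathbb R^2\to\mathbb R$ be convex and $\ell$-Lipschitz with $\ell\le1/2$. Let $0<\tau\le\tau_*$ and $0<\omega\le\tau^{13}$. Then there is a convex $(\ell+2\tau)$-Lipschitz function $h'$, with $|h'-h|\le C\tau$ on $\Omega$, such that for every integer $t\in[\omega^{-3/2},\omega^{-2}/100]$, at least half of the $k\in(t,2t]$ satisfy*
$$G_k(h')\ge\tau^2\omega/80.$$

*Proof.* We take $\tau_*\le\min\{\bar u,1/4\}$ small in terms of the constants $C$.

**Step 1: create a rectangle of fixed points.** Let $u_*$ minimize $h(\cdot,0)$ on $[-\bar u,\bar u]$, with value $h_*$. The function $v\mapsto\min_{|u|\le\bar u}h(u,v)$ is convex and $\ell$-Lipschitz. A subgradient $\bar y$ at zero satisfies $|\bar y|\le\ell$ and $h\ge h_*+\bar yv$ on $\Omega$. Define
$$h^0(u,v)=\max\{h(u,v),\ h_*+\tau+\bar yv+\tau|v|\}.$$
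This function is $(\ell+\tau)$-Lipschitz and within $C\tau$ of $h$ on $\Omega$. The intervals
$$I=\{u\in[-\bar u,\bar u]:h(u,0)\le h_*+\tau\},\qquad Y=[\bar y-\tau,\bar y+\tau]\subset[-\tfrac34,\tfrac34]$$
have length at least $2\tau$. For every $y'\in Y$,
$$h^0(u,v)\ge h_*+\tau+y'v\quad\text{on }\mathbb R^2,\qquad\text{with equality on }I\times\{0\}.\tag{8}$$
Thus $Z=I\times\{0\}\times Y$ consists of fixed points of (7) for $h^0$.

**Step 2: reach the rectangle in polynomial time.** The run for $h^0$ is bounded by $C$. By (3), some round $k_0\le\lceil\tau^{-5}\rceil$ has $\|a_{k_0}\|+|v_{k_0}|\le C\tau^{5/2}$. Write $(u,v,y)$ for that iterate. Its subgradient inequality gives
$$h^0(u',v')\ge h^0(u,0)+yv'-C\tau^{5/2}\qquad\text{for }(u',v')\in\Omega.$$

Taking $(u',v')=(u_*,0)$ gives $h(u,0)\le h_*+\tau(1+C\tau^{3/2})$. By convexity, $u_*+(u-u_*)/(1+C\tau^{3/2})$ lies in $I$.

Next take $(u',v')=(u_*,\pm\tau)$. Since $\ell\le1/2$, we have $h^0(u_*,\pm\tau)=h_*+\tau\pm\bar y\tau+\tau^2$. Together with $h^0(u,0)\ge h_*+\tau$, this gives $|y-\bar y|\le\tau+C\tau^{3/2}$.

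Hence the iterate is within $C\tau^{3/2}$ of a point $\bar w\in Z$.

**Step 3: tilt the kink.** Put $b=\tau/2$. The rectangle $Z$ contains a square of side $2b$ with a corner at $\bar w$. Let $(u^\circ,0,y^\circ)$ be its center, and define
$$h'(u,v)=h^0\big(u,\ v-\omega(u-u^\circ)\big)+\omega y^\circ(u-u^\circ).$$
This function is convex, $(\ell+2\tau)$-Lipschitz, and within $C\omega$ of $h^0$ on $\Omega$. Since $\tau^{-5}\sqrt\omega\le\tau^{3/2}$, Lemma 2 shows that the run for $h'$ is also within $C\tau^{3/2}$ of $\bar w$ in round $k_0$.

**Step 4: compare with an exact spiral.** Let $\tilde\omega=\omega/\sqrt{1+\omega^2}$. For $k\ge k_0$, define real numbers $X_k,V_k$ by
$$\zeta_k=\sqrt{1+\omega^2}\,X_k+\mathrm iV_k=(1+\mathrm i\tilde\omega)^{-(k-k_0)}\zeta_{k_0},\qquad\zeta_{k_0}=b(\pm1\pm\mathrm i)/\sqrt2.$$
The signs are those of the corner $\bar w$ relative to the center. Then $|X_k|,|V_k|\le b$ and
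$$V_k-V_{k-1}=-\omega X_k,\qquad(1+\omega^2)(X_k-X_{k-1})=\omega V_k.$$

We claim that $\hat w_k=(u^\circ+X_k,\ \omega X_k,\ y^\circ+V_k)$ obeys (7) for $h'$. Its primal part lies in $\Omega$. The multiplier equation holds because $y^\circ+V_{k-1}\in Y$, where $\varphi_0'=0$. The left side of the inclusion equals
$$(-\omega(y'-y^\circ),\ y'),\qquad\text{where }y'=y^\circ+V_k/(1+\omega^2)\in Y.$$
By (8), this is a subgradient of $h'$ at $(u^\circ+X_k,\omega X_k)$, which proves the claim.

In round $k_0$, the actual run is within $(\sqrt2-1)b+C\tau^{3/2}\le0.42b$ of $\hat w_{k_0}$. By nonexpansiveness it stays within $0.42b$ of $\hat w_k$.

For $k_0\le k\le\omega^{-2}/50$ we have $|\zeta_k|\ge0.99b$. Whenever $|\cos\arg\zeta_k|\ge1/2$, it follows that $|X_k|\ge0.49b$, and so $|u_k-u^\circ|\ge b/20$.

The argument of $\zeta_k$ changes by $\arctan\tilde\omega$ per round. A window $(t,2t]$ with $t\ge\omega^{-3/2}\ge k_0$ thus contains $\Omega(\omega^{-1/2})$ turns. The proportion of its rounds with $|\cos\arg\zeta_k|\ge1/2$ tends uniformly to $2/3$ as $\tau_*\to0$, so it is at least $1/2$.

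**Step 5: convert distance into lost utility.** Applying (8) with $y'=y^\circ\pm b$ gives
$$h'(u,v)\ge h_*+\tau+y^\circ v+b|v-\omega(u-u^\circ)|,$$
with equality at $(u^\circ,0)$. Since $\eta_2\le1$, $|y^\circ|\le3/4$ and $b\le1/4$,
$$G_k(h')\ge\tfrac14|v_k|+b|v_k-\omega(u_k-u^\circ)|\ge b\omega|u_k-u^\circ|.$$
In the rounds found in Step 4, this is at least $b^2\omega/20=\tau^2\omega/80$. ∎

### C.3 Reusing the Multipliers

For part (a), let
$$\theta=n^{1/n},\qquad\omega_j=\omega_0^{\theta^j},\qquad\tau_j=\omega_j^{8/n}.$$
Since $n\ge104$, we have $\omega_j\le\tau_j^{13}$ and $\theta<4/3$. Also $\tau_{j+n}=\omega_j^8$. Choose $\omega_0$ so small that all $\tau_j\le\tau_*$ and $2\sum_j\tau_j\le1/2$. This sum can be made arbitrarily small.

Start from $h_1=\dots=h_n=0$. At stage $j$, apply Lemma 3 with $(\tau_j,\omega_j)$ to gadget $j$ modulo $n$. Each gadget's function converges uniformly on $\Omega$ to a convex function with Lipschitz constant at most $2\sum_j\tau_j$. Extend the limit to $\mathbb R^2$, preserving convexity and this constant. These limits define one fixed $U_1$.

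After stage $j$, the function of its gadget changes by at most $C\sum_{l\ge1}\tau_{j+ln}\le C\omega_j^8$ in total. By Lemma 2, this changes $G_k$ by at most $C\omega_j^2=o(\tau_j^2\omega_j)$ for $k\le\omega_j^{-2}$. So for large $j$, the final instance has
$$\mathrm{gap}_k\ge\tau_j^2\omega_j/100\tag{9}$$
in half of each window covered by stage $j$.

Given a large $t$, choose $j$ with $\omega_{j-1}^{-2}/100<t\le\omega_j^{-2}/100$. Since $\theta<4/3$, we have $t\ge\omega_j^{-3/2}$, so (9) applies. Finally, $\tau_j^2\omega_j=\omega_j^{1+16/n}$ and $\omega_j\ge(100t)^{-\theta/2}$. This proves (a).

For part (b), use one gadget, a small $\tau_0$, and $\tau_{j+1}=\omega_j^8$. Choose each $\omega_j\le\tau_j^{13}$ so small that $\epsilon_k\le\tau_j^2/1000$ for all $k\ge\omega_j^{-2}/100$. The same argument gives (9). In the window with $t=\lfloor\omega_j^{-2}/100\rfloor$, its right side is at least $\epsilon_k/\sqrt k$. ∎

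## D Proof of Theorem 2

Use centered coordinates. Suppose, for a contradiction, that
$$r_t\ge c\,t^{-(1+\varepsilon)/2}\quad\text{for some }c>0\text{ and all }t\ge1.\tag{10}$$
Since $\varepsilon<1$, this implies $tr_t\to\infty$. Choose $\theta>1+\varepsilon$ with $\varepsilon\theta^m<1-\varepsilon$. Then choose $\delta\in(0,1/2)$ so small that
$$\left(\tfrac12-\delta\right)\frac\theta{1+\delta}>\frac{1+\varepsilon}2,\qquad\left(\tfrac\varepsilon2+\delta\right)\theta^m(1+\delta)<\frac{1-\varepsilon}2.\tag{11}$$
Constants below may depend on the run and on $\delta$.

**Step 1: find regular scales.** Let $\Lambda=2^{3/\delta}$, and call an integer $T$ *regular* if $r_{2T}\ge r_T/\Lambda$. Every interval $[S,S^{1+\delta}]$, with $S$ a large integer, contains a regular scale. Otherwise repeated doubling would give $r_t\le r_1S^{-3}$ for some $t\le2S^{1+\delta}$, contradicting (10).

**Step 2: the multipliers carry a constant share of the motion.** Convexity of $\Phi$ in $x$, concavity in $y$, and (5) give
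$$\Phi_k-\Phi_{k-1}\le-\|a_k\|_Q^2+\langle p_{k-1}+q_{k-1},e_k\rangle\le-\|a_k\|_Q^2+\|e_{k-1}\|\|e_k\|.$$
Sum over $k\in(T,2T]$ and use (5) again:
$$Tr_{2T}^2\le\sum_kr_k^2\le2Rr_T+2r_T\sum_k\|e_k\|.$$
For large regular $T$, the average of $\|e_k\|$ over this window is therefore at least $r_T/(3\Lambda^2)$. Put $c_0=1/(6\Lambda^2)$. As $\|e_k\|\le r_T$, a proportion at least $c_0$ of these rounds have $\|e_k\|\ge c_0r_T$. Call them *active*.

**Step 3: early multiplier steps are nearly orthogonal to later multipliers.** For any $i,j\ge1$, convexity and (4) give
$$\begin{aligned}\langle e_i,y_j\rangle+\langle Qa_j,x_i\rangle&=\langle q_{i-1},y_j\rangle+\langle\xi_j,x_i\rangle\\&\le\langle q_{i-1},y_{i-1}\rangle+\varphi(y_j)+\langle\xi_j,x_j\rangle+f(x_i)\\&\le D_i+D_j+D_{j+1}.\end{aligned}$$
Hence the positive part of $\langle e_i,y_j\rangle$ is at most $D_i+D_j+D_{j+1}+Rr_j$.

The sum of $\langle e_i,y_j\rangle$ over $i\in(T,2T]$ equals $\langle y_T-y_{2T},y_j\rangle$, which is at most $2R^2$ in absolute value. Using $|s|=2s_+-s$, we obtain for uniform $i\in(T,2T]$
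$$\mathbb E_i|\langle e_i,y_j\rangle|\le4R^2/T+2(D_j+D_{j+1}+Rr_j).\tag{12}$$

**Step 4: pass from later multipliers to later steps.** Let $T'\ge T$, let $j$ be uniform in $(T',2T']$ and independent of $i$, and put $L=\lfloor T'^{1/2-\delta}\rfloor$. By (2), $\sum_{k>T'}\|e_k-e_{k-1}\|^2\le2r_{T'}^2$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E_j\|e_{j+l}-e_j\|\le l\sqrt{2/T'}\,r_{T'}.$$
The average of $e_{j+1},\dots,e_{j+L}$ is $(y_j-y_{j+L})/L$. Consequently
$$\mathbb E_j\big\|e_j-(y_j-y_{j+L})/L\big\|\le\sqrt2\,T'^{-\delta}r_{T'}.$$

Apply (12) at $j$ and at $j+L$, and average over $j$ using (3). With (10), this yields
$$\begin{aligned}\frac{\mathbb E|\langle e_i,e_j\rangle|}{r_Tr_{T'}}&\le C\left(T'^{-\delta}+\frac1{Lr_T}+\frac1{LTr_Tr_{T'}}\right)\\&\le C\left(T'^{-\delta}+\frac{T^{(1+\varepsilon)/2}}{T'^{1/2-\delta}}+\frac{T'^{\varepsilon/2+\delta}}{T^{(1-\varepsilon)/2}}\right).\end{aligned}\tag{13}$$

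**Step 5: count dimensions.** For large $S$ and $l=0,\dots,m$, choose a regular $T_l$ between $\lceil S^{\theta^l}\rceil$ and $\lceil S^{\theta^l}\rceil^{1+\delta}$. For $l<l'$,
$$\frac\theta{1+\delta}-o(1)\le\frac{\ln T_{l'}}{\ln T_l}\le\theta^m(1+\delta)+o(1).$$
By (11), the bound (13) tends to zero for each of these pairs as $S\to\infty$.

Choose a uniform active round $i_l$ independently in each window $(T_l,2T_l]$. Conditioning and normalization cost at most a factor $c_0^{-4}$, so
$$\mathbb E\sum_{l\ne l'}\frac{|\langle e_{i_l},e_{i_{l'}}\rangle|}{\|e_{i_l}\|\,\|e_{i_{l'}}\|}\longrightarrow0.$$
For some choice, the sum is less than one. The Gram matrix of these $m+1$ unit vectors is then strictly diagonally dominant, hence nonsingular. This is impossible in $\mathbb R^m$.

The statement about the gap follows from Lemma 1. ∎

## E Proof of Theorem 3

### E.1 The Upper Bound

For $p\in K\mathcal X$, let $W_c(p)=\min\{\langle c,x\rangle:x\in\mathcal X,\ Kx=p\}$. These feasible sets are compact. Indeed, the first inequality in (6) holds for every point of $\mathcal X$ and bounds $\mu$, and $\mu$ and $Ax$ determine the other coordinates.

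**Lemma 4.** *For all $c$ and $a$, the function $W_{c+Qa}-W_c$ is $\kappa\|a\|_Q$-Lipschitz on $K\mathcal X$.*

*Proof.* Add $\frac\epsilon2\|x\|_Q^2$ to the objective. Since $\|d\|_Q^2=\alpha\|d\|^2$ on $\ker K$, the minimizer $x(c,p)$ is unique. For fixed $c$, the optimality conditions make its graph a finite union of polyhedra. It is therefore continuous and piecewise affine in $p$.

Suppose $x(c,p)$ and $x(c,p')$ lie in the relative interior of the same face $F$. At both points, $c+\epsilon Qx$ is orthogonal to $V_F\cap\ker K$. Their difference is thus the preimage of $p-p'$ in $V_F$ of least $Q$-seminorm, which is at most $\kappa\|p-p'\|$. Subdividing a segment into finitely many affine pieces extends this bound to all $p,p'$.

By Danskin's theorem, the difference of the two regularized values is $\int_0^1\langle Qa,x(c+sQa,p)\rangle\,ds$. This is $\kappa\|a\|_Q$-Lipschitz in $p$. Let $\epsilon\to0$. ∎

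Use centered coordinates, in which $f$ is still a linear function $\langle c,\cdot\rangle$ on a translate of $\mathcal X$. Put $W=W_c$, so that $0\le W(p_k)\le f(x_k)$. By (1), $y_k$ is a subgradient of $W_{c-Qa_k}$ at $p_k$.

For $k\ge2$, write $d_k=p_k-p_{k-1}$. Lemma 4, convexity and smoothness give
$$\begin{aligned}W(p_k)-W(p_{k-1})&\ge\langle y_{k-1},d_k\rangle-\kappa r_{k-1}\|d_k\|,\\f(x_k)-f(x_{k-1})&\le-\|a_k\|_Q^2+\langle y_k,d_k\rangle,\\\varphi(y_k)-\varphi(y_{k-1})&\le-\langle q_{k-1},e_k\rangle+\tfrac12\|e_k\|^2,\\\langle y_k,p_k\rangle-\langle y_{k-1},p_{k-1}\rangle&=-\langle e_k,p_k\rangle+\langle y_{k-1},d_k\rangle.\end{aligned}$$

Define $E_k=f(x_k)-2W(p_k)+\varphi(y_k)+\langle y_k,p_k\rangle$ and $M=(2\kappa+1)^2+\frac14$. Combining the four relations, then using Young's inequality and (2), gives
$$E_k-E_{k-1}\le-\tfrac12r_k^2+(2\kappa+1)r_{k-1}\|d_k\|\le-\tfrac14r_k^2+M(r_{k-1}^2-r_k^2).$$
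By (3) and (4), $\Psi_k=E_k+Mr_k^2$ tends to zero. Therefore
$$\Psi_k\ge\tfrac14\sum_{j>k}r_j^2\qquad(k\ge1).\tag{14}$$

Next,
$$\langle y_k,p_k\rangle=\langle\xi_k,x_k\rangle+\tfrac12\big(\|a_k\|_Q^2+\|x_k\|_Q^2-\|x_{k-1}\|_Q^2\big).$$
With (3) and (4), this shows that the sum of $E_k$ over any interval of rounds is at most $2R^2$. Thus $S_t=\sum_{k>t}\Psi_k$ satisfies $S_0\le2R^2+2MR^2$. For $t\ge1$, (14) gives
$$S_t\le2R^2+M\sum_{k>t}r_k^2\le2R^2+4M(S_{t-1}-S_t).$$

Solving this recursion and using (14) once more,
$$\frac{t(t-1)}8\,r_{2t}^2\le S_t\le2R^2\big(1+Me^{-t/(4M+1)}\big).$$
Lemma 1 supplies monotonicity, the bound $r_t\le R\sqrt{2/t}$, and the transfer to the gap. This proves (a).

### E.2 The Lower Bound

Agent 1 owns states $s,s_+,s_-,o$, and agent 2 owns an absorbing state entered from $o$. Let $\Xi$ be uniform. At $s$, action $\pm$ leads to $s_\pm$ with probability $(1+\delta)/2$ and to $s_\mp$ otherwise. All other states have one action, and $s_+$ and $s_-$ lead to $o$. The only contribution is $g=\mu(s_+)-\mu(s_-)$.

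Agent 1's feasible set is a segment. Its direction is $d=(1,-1,\gamma\delta,-\gamma\delta)$ in the coordinates at $s,s_+,s_-$, and $d$ is orthogonal to its midpoint. Let $u$ be the signed distance from the midpoint, scaled by $\sqrt\alpha$. Its range contains $[-\bar u,\bar u]$ with $\bar u=\sqrt{\alpha/2}/5$, and
$$\sqrt{\eta_2}\,g=\sigma u,\qquad\sigma=\frac{2\gamma\delta\sqrt{\eta_2}}{\sqrt\alpha\,\|d\|}.$$
The set $\mathcal X$ and the matrices $K,Q$ split into this part and a boundary part independent of $\delta$. Hence $\kappa=1/\sigma$ for small $\delta$.

Put $b=\min\{\bar u/2,1\}$ and $g^*=\sigma b/\sqrt{\eta_2}$, and take $\rho(g)=-|g-g^*|-\frac12(g-g^*)^2$. The optimum has $u=b$ and zero multipliers. So $R$ and $\Gamma$ are bounded independently of $\delta$.

Let $y=z/\sqrt{\eta_2}$. While $|y|\le1$ and $|u|\le\bar u$, the iteration reads
$$u_k-u_{k-1}=\sigma y_k,\qquad y_k-y_{k-1}=-\sigma(u_k-b).$$
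Its solution from zero is $(u_k-b)+\mathrm iy_k=-b(1+\mathrm i\sigma)^{-k}$, which never leaves that region. Therefore
$$\mathrm{gap}_k\ge\sigma|u_k-b|\ge b\sigma e^{-k\sigma^2/2}\,|\cos(k\arctan\sigma)|.$$
For small $\sigma$ and $t\ge C'/\sigma$, the last factor is at least $1/2$ in half of the rounds of $(t,2t]$. This proves (b) with $c=b/2$. ∎
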